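# A Simulation Framework with Guaranteed Error Bounds and an Asymptotically Minimal Number of Steps for Vehicle Platoons

Claude

*Autonomous unpublished manuscript*

## Abstract

Simulation can reveal whether a vehicle platoon avoids collisions when sudden braking coincides with packet losses. Chen and Cetinkaya showed how to insert simulation instants between the communication instants so that no inter-vehicle distance moves by more than $\alpha$ within a step. On a collision-free run of $n$ vehicles with horizon $t_{\rm end}$, their conditions require a number of steps at least of order $n^{3/2}t_{\rm end}/\alpha$. We give a closed-form step condition with the same guarantee. For every initial state, loss pattern and finite horizon, its number of steps is asymptotically minimal as $\alpha\to0$.

We then determine this minimum for long platoons with time gap $h$ and communication period $T$. We assume that the platoon starts from steady cruising, that an exponentially decaying braking input lowers its speed by $\Delta$, and that its spacing errors have finite total energy. The number of inserted instants is then bounded independently of $n$ and $t_{\rm end}$. Its supremum is asymptotic to $\pi hT\Delta^2/(12\alpha^2)$, both for our rule and for the best possible schedule. Finally, for the same maneuver under predecessor following, bounded loss bursts and a small-gain condition, all distances can be obtained within $\alpha$ by simulating $O(\alpha^{-2})$ vehicles for $O(\alpha^{-2})$ steps, whatever the platoon length and horizon.

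**Keywords:** Vehicle Platoons, Networked Control, Packet Losses, String Stability, Simulation

## 1. Introduction

Vehicles in a platoon keep short distances by exchanging their desired accelerations over wireless links. If packets are lost while the leader brakes, the followers react late and a collision may occur. Assessing this risk takes many simulation runs, so each run should be cheap. Each run must also account for what happens between its simulation instants.

Chen and Cetinkaya [1] addressed this problem by evaluating the state exactly at instants $t_0<t_1<\cdots$ that include all communication instants. Their main results [1, Theorems 1 and 2] are upper bounds on $t_{k+1}-t_k$ under which the inter-vehicle distances satisfy
$$|d_i(t)-d_i(t_k)|\le\alpha,\qquad t\in[t_k,t_{k+1}),\quad i\in\{2,\dots,n\}.\tag{1}$$
These conditions are only sufficient. They depend on the norm of the whole state, which contains absolute positions, so the steps shrink as the platoon grows or travels. In this paper we ask how many instants (1) actually requires. Our contributions are as follows.

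First, we give a closed-form step condition that implies (1) for all topologies and spacing policies considered in [1] (Theorem 1). We compare it with the best schedule, which may use knowledge of the entire trajectory. On any finite horizon, the ratio of the two step counts tends to one as $\alpha\to0$ (Theorem 2).

Second, we compute the minimal count for constant time gap platoons that brake from steady cruising and have finite total spacing-error energy (Theorem 3). Let $t_{\rm end}\ge hn$ and $t_{\rm end}=O(n)$. As $\alpha\to0$ and $n\to\infty$, the number of instants that must be added to the communication instants is asymptotic to
$$\frac{h\Delta}{\alpha}\sqrt{\frac{2n}{\pi}}\quad\text{if } n\alpha^2\to0,\qquad\qquad \frac{\pi hT\Delta^2}{12\,\alpha^2}\quad\text{if } n\alpha^2\to\infty .$$
We also obtain the transition between these regimes, and our rule attains the minimum throughout. The leading terms do not depend on the control gains, the shape of the braking profile or the loss pattern.

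Finally, we show that most of a long platoon need not be simulated (Theorem 4). This result concerns the same maneuver under predecessor following, bounded loss bursts and a small-gain condition. It gives the minimum distance within $\alpha$ from a simulation whose size is independent of $n$ and $t_{\rm end}$.

Section 2 discusses earlier work. Sections 3 and 4 describe the platoon, the braking and the losses. Section 5 presents the step condition, and Section 6 treats long platoons. Section 7 gives examples, and Section 8 concludes.

**Notation:** We write $|\cdot|_2$ and $|\cdot|_\infty$ for vector norms, $\|\cdot\|$ for the norm of $L_2[0,\infty)$, and $\imath$ for the imaginary unit. For a transfer function $\Gamma(s)$, the signal $\Gamma f$ is its zero-state response to $f$. The relation $a\sim b$ means $a/b\to1$. The letter $C$ denotes constants that may depend on the model parameters and the braking input, but not on $n$, $t_{\rm end}$, $\alpha$ or the realized losses.

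## 2. Relevant Work and Research Gap

### 2.1. Simulation with guaranteed errors

Several methods bound the behavior of a general linear system between sampling instants. Schulze Darup [2] maximizes an output by branch and bound, with overestimators built from first and second derivatives. Theorem 1 rests on a Taylor estimate of the same kind. Kim and Hagiwara [3] obtain convergence rates for piecewise constant and piecewise linear approximations. Reachability algorithms adapt their steps to an error tolerance [4] or to a safety property [5].

The principle that a quantized simulation needs about one step per quantum of total variation is known under the name of activity [6]. Theorem 2 is a two-sided, non-asymptotic form of this principle for (1).

### 2.2. String stability and packet losses

The platoon model goes back to Dolk, Ploeg and Heemels [7], and lossy communication is studied in [8]. Our energy assumption is a trajectory-wise version of $(L_2,\ell_2)$ string stability, for which see Farnam and Sarlette [9]. The ideal platoon used for comparison below is the car-following chain of Pipes [10]. To verify the energy assumption, we use a standard small-gain argument together with Wirtinger's inequality for the hold error, as in sampled-data analysis [11]. The estimate in the Appendix is in the spirit of Jaffard's theorem on inverses of matrices with off-diagonal decay [12].

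### 2.3. Research gap

The methods in [1]–[5] provide error bounds or safety certificates, but they do not determine the least number of instants needed for (1). Applied to a platoon, they also process every vehicle over the whole horizon. To the best of our knowledge, the sharp count in Theorem 3 and the size-independent simulation in Theorem 4 are new.

## 3. Vehicle Platoon Dynamics

We use the model of [1], with a virtual reference vehicle $0$ and actual vehicles $1,\dots,n$:
$$\dot p_i=v_i,\qquad \dot v_i=a_i,\qquad \tau\dot a_i=u_i-a_i\qquad(i\ge0),\tag{2}$$
$$h\dot u_i=-u_i+k_{\rm p}e_i+k_{\rm d}\dot e_i+f_i\qquad(i\ge1).\tag{3}$$
Here $\tau,h>0$. The distance in front of vehicle $i$, whose length is $L_i$, is $d_i=p_{i-1}-p_i-L_i$. The spacing error is $e_i=d_i-r-hv_i$ under the Constant Time Gap (CTG) policy and $e_i=d_i-d_{\rm des}$ under the Constant Distance Gap (CDG) policy.

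Communication is attempted at the instants $s_j=jT$. The reference input $u_0$ and the feedforward terms $f_i$ are constant on each interval $I_j=[s_j,s_{j+1})$. In the Predecessor-Following (PF) topology, $f_i=\hat u_{i-1}$. Here $\hat u_0=u_0$, and for $i\ge1$, $\hat u_i$ is the last successfully transmitted sample of $u_i$. The transmissions at $s_0$ succeed. In the other topologies of [1], $f_i$ is a weighted sum of such samples from vehicles ahead.

Our step condition uses the vector $y(t)$ with entries
$$\dot a_0\qquad\text{and}\qquad \dot e_i,\ \ddot d_i,\ \dot a_i,\ \dot u_i\quad(1\le i\le n),$$
where derivatives are taken from the right. It is computed from the state and the current inputs in $O(n)$ operations. Define
$$\mu=\max\Big\{2,\ 1+h,\ \frac{|k_{\rm p}|+(1+h)|k_{\rm d}|-1}{h}\Big\},\qquad B_j=e^{\mu T}|y(s_j)|_\infty .$$

**Lemma 1.** *For every $j$, we have $|\ddot d_i|\le B_j$ on $I_j$ for $1\le i\le n$, and $B_j^2\le C\int_{I_j}|y|_2^2\,dt$.*

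*Proof.* Under the CTG policy, differentiation inside $I_j$ gives $\tau\ddot a_0=-\dot a_0$ and
$$\ddot e_i=\ddot d_i-h\dot a_i,\quad \dddot d_i=\dot a_{i-1}-\dot a_i,\quad \tau\ddot a_i=\dot u_i-\dot a_i,\quad h\ddot u_i=-\dot u_i+k_{\rm p}\dot e_i+k_{\rm d}\ddot e_i.\tag{4}$$
Under the CDG policy, the first identity becomes $\ddot e_i=\ddot d_i$. In both cases $\dot y=Ay$ on $I_j$, where the absolute row and column sums of $A$ are bounded independently of $n$.

The logarithmic norm of $A$ for $|\cdot|_\infty$ is $\max_k(A_{kk}+\sum_{l\ne k}|A_{kl}|)\le\mu$. Hence $|y(t)|_\infty\le B_j$ on $I_j$ [13], which gives the first claim. Solving backward in time gives $|y(s_j)|_\infty\le C|y(t)|_\infty$ for every $t\in I_j$. Squaring and integrating gives the second claim. ∎

## 4. Inter-vehicle Distances Under Sudden Braking and Packet Losses

### 4.1. Inter-vehicle distances

Let $t_{\rm end}=JT$ with $J\in\mathbb N\cup\{\infty\}$. A schedule of simulation instants is *admissible* if it contains all communication instants in the horizon and satisfies (1). Let $K_j^*$ be the least number of instants that an admissible schedule has in $(s_j,s_{j+1})$, and set $K^*=\sum_{j<J}K_j^*$. The least total number of steps is then $J+K^*$. We denote the largest relative speed by
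$$V(t)=\max_{2\le i\le n}|\dot d_i(t)|=\max_{2\le i\le n}|v_{i-1}(t)-v_i(t)|.$$

The assumptions in the rest of this section are not needed in Section 5. Since no vehicle is affected by those behind it, we regard platoons of different lengths as the heads of one infinite string.

### 4.2. Braking model

**Assumption 1.** The spacing policy is CTG. At $t=0$, all vehicles have the same velocity and zero acceleration, and $e_i(0)=u_i(0)=0$ for $i\ge1$. The input satisfies $-Ce^{-\sigma_0t}\le u_0(t)\le0$ for some $\sigma_0>0$, and $\Delta=-\int_0^\infty u_0\,dt>0$.

The time-discretized braking input of [1] is of this form. By (2), $a_0$ is also nonpositive and exponentially decaying, and $\int_0^\infty|a_0|\,dt=\Delta$.

The *ideal platoon* is the one whose spacing errors vanish identically:
$$v_0^\circ=v_0,\qquad h\dot v_i^\circ+v_i^\circ=v_{i-1}^\circ,\qquad v_i^\circ(0)=v_0(0),\qquad d_i^\circ=r+hv_i^\circ .$$
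Put $H(s)=1/(1+hs)$ and $\psi_m(x)=e^{-x}x^m/m!$. The ideal accelerations are $a_i^\circ=H^ia_0$, so
$$\dot d_i^\circ(t)=ha_i^\circ(t)=-\int_0^t\psi_{i-1}\Big(\frac{t-s}{h}\Big)|a_0(s)|\,ds.\tag{5}$$
For $2\le n\le\infty$, let $V_n^\circ(t)=\sup_{2\le i\le n}|\dot d_i^\circ(t)|$. Let $G(t)=\Delta\sqrt{h/(2\pi t)}$.

**Lemma 2.** *Suppose Assumption 1 holds.*

*(a) For every $\varepsilon>0$ and all sufficiently large $t$, we have $V_\infty^\circ(t)\le(1+\varepsilon)G(t)$, and $V_n^\circ(t)\ge(1-\varepsilon)G(t)$ for all $n\ge t/h$.*

*(b) $V_\infty^\circ(s_j)\le C/\sqrt{j+1}$ for all $j$, and $\sum_{j\ge hn/T}V_n^\circ(s_j)\le C$ for all finite $n$.*

*Proof.* The maximum of $\psi_m(x)$ over $m$ is attained at $m=\lfloor x\rfloor$. By Stirling's formula, $\sqrt{2\pi x}\,\psi_m(x)\to1$ when $x\to\infty$ with $m-x$ bounded.

In (5), the part $s\le\sqrt t$ is therefore at most $(1+o(1))G(t)$ in absolute value, uniformly in $i$. The remaining part is exponentially small in $\sqrt t$. For the lower bound, take $i=\lfloor t/h\rfloor$ and apply Fatou's lemma. This proves (a). Together with $V_\infty^\circ\le\Delta$, it also proves the first claim of (b).

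For the second claim, fix $s\ge0$ and sum $\max_{m<n}\psi_m((s_j-s)/h)$ over all $s_j\ge\max\{hn,s\}$. At most $1+s/T$ terms have $s_j-s<hn$, and each is at most $1$. In the other terms, the maximum is attained at $m=n-1$. On $[n,\infty)$, the function $\psi_{n-1}$ is decreasing, is at most $1$, and has integral at most $1$. These terms thus add up to at most $1+h/T$. Integrating the total against $|a_0(s)|$ completes the proof. ∎

### 4.3. Packet losses

The losses enter the main count only through the following property of the realized trajectory.

**Assumption 2.** The total spacing-error energy $\mathcal E=\sum_{i\ge1}\|e_i\|^2$ is finite.

We will verify it for the PF topology under an explicit condition. Define
$$Q(s)=\tau s^3+s^2+k_{\rm d}s+k_{\rm p},\qquad P(s)=\frac{s^2(1+\tau s)}{Q(s)},\qquad \kappa=\sup_{\omega>0}\frac{\omega|P(\imath\omega)|}{\sqrt{1+h^2\omega^2}-1}.$$
If $k_{\rm d}>\tau k_{\rm p}>0$, then $Q$ is Hurwitz and $\kappa<\infty$.

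**Assumption 3.** The topology is PF, $k_{\rm d}>\tau k_{\rm p}>0$, and $\delta\kappa<1$ in one of the following cases.

(i) The loss pattern is arbitrary, with at most $\ell$ consecutive losses on each link, and $\delta=2(\ell+1)T/\pi$.

(ii) After $s_0$, packets are lost independently over time and links with probability $p<1$, and $\delta=\frac{2T}{\pi}\frac{\sqrt{1+4p+p^2}}{1-p}$.

For any such gains and any $\ell$ or $p<1$, the inequality $\delta\kappa<1$ holds when $T$ is small enough.

## 5. Time-Discretized Simulation Approach

As in [1], the state is evaluated exactly at the simulation instants, and rounding errors are not considered.

### 5.1. Cost of the existing conditions

Let $\tilde x$ be the vector of all states and inputs, and let $\tilde\mu>0$ be the Euclidean logarithmic norm of its system matrix. The condition of [1, Theorem 2] is
$$t_{k+1}-t_k\le\frac1{\tilde\mu}\ln\Big(1+\frac{\tilde\mu\,\alpha}{\sqrt2\,|\tilde x(t_k)|_2}\Big).\tag{6}$$
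(The constant $\varphi$ in [1] equals $\sqrt2$, because $\dot d_i=v_{i-1}-v_i$.) Since $\ln(1+x)\le x$, both (6) and the condition of [1, Theorem 1] limit the step to $\alpha/(2\sum_ip_i^2)^{1/2}$.

Let $L=\min_iL_i$. In the absence of collisions,
$$\sum_{i=1}^np_i^2\ge\frac1n\sum_{1\le i<m\le n}(p_i-p_m)^2\ge\frac{L^2(n^3-n)}{12}.$$
The number of steps is therefore at least
$$\frac{L\,t_{\rm end}}{\alpha}\sqrt{\frac{n^3-n}{6}}.\tag{7}$$

### 5.2. Proposed simulation approach

**Theorem 1.** *Consider (2), (3) with either spacing policy and any initial state. Suppose the schedule contains all communication instants and, whenever $t_k\in I_j$,*
$$t_{k+1}-t_k\le\theta_k:=\frac{2\alpha}{V(t_k)+\sqrt{V(t_k)^2+2\alpha B_j}},\tag{8}$$
*with $\theta_k=\infty$ if the denominator vanishes. Then (1) holds.*

*Proof.* The step lies in $I_j$. By Lemma 1 and Taylor's theorem,
$$|d_i(t)-d_i(t_k)|\le V(t_k)(t-t_k)+\tfrac12B_j(t-t_k)^2.$$
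The right side either vanishes identically or increases and reaches $\alpha$ at $t-t_k=\theta_k$. ∎

### 5.3. Design of simulation times

We set $t_0=0$ and
$$t_{k+1}=\min\{t_k+\theta_k,\ s_{j+1}\},\qquad t_k\in I_j.\tag{9}$$
Let $K_j$ be the number of these instants in $(s_j,s_{j+1})$, and let $K=\sum_{j<J}K_j$. The next result compares (9) with every admissible schedule.

**Theorem 2.** *In the setting of Theorem 1, for every $j$ and $\alpha>0$,*
$$\frac{TV(s_j)-T^2B_j/2}{\alpha}-1\le K_j^*\le K_j\le\frac{TV(s_j)+T^2B_j/2}{\alpha},\tag{10}$$
$$\frac1\alpha\int_{I_j}V\,dt-1-2T\sqrt{\frac{B_j}{\alpha}}\le K_j^*\le K_j\le\frac1\alpha\int_{I_j}V\,dt+T\sqrt{\frac{2B_j}{\alpha}}.\tag{11}$$
*In particular, for a fixed trajectory and finite $J$, both $\alpha K$ and $\alpha K^*$ tend to $\int_0^{t_{\rm end}}V\,dt$ as $\alpha\to0$, and $J+K\sim J+K^*$.*

*Proof.* Write $B=B_j$. By Lemma 1, $V$ is $B$-Lipschitz on $I_j$. Each step of (9) that ends in $(s_j,s_{j+1})$ satisfies
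$$\alpha=\int_{t_k}^{t_k+\theta_k}\big(V(t_k)+B(t-t_k)\big)\,dt.$$
The integrand is at most $V(s_j)+B(t-s_j)$. Summing over these steps gives the upper bound in (10). Thus (9) reaches $s_{j+1}$ in finitely many steps, and $K_j^*\le K_j$ by Theorem 1.

The integrand is also at most $V(t)+2B(t-t_k)$. Since $B\theta_k^2\le2\alpha$, we get
$$\alpha\le\int_{t_k}^{t_k+\theta_k}V\,dt+\theta_k\sqrt{2\alpha B}.$$
Summing gives the upper bound in (11).

The lower bound in (10) follows from
$$\alpha(K_j^*+1)\ge\max_{2\le i\le n}|d_i(s_{j+1})-d_i(s_j)|\ge TV(s_j)-T^2B/2.$$

For the lower bound in (11), let $[a,b)\subseteq I_j$ be a step of any admissible schedule. If $B>0$, put $\lambda=2\sqrt{\alpha/B}$ and cut the step into $m=\lceil(b-a)/\lambda\rceil$ equal pieces. On each piece, every $\dot d_i$ is within $B\lambda/2$ of its mean value. By (1), the increment of $d_i$ is at most $\alpha$ in absolute value on the first piece and at most $2\alpha$ on each other piece. Hence
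$$\int_a^bV\,dt\le\alpha+2\alpha(m-1)+\tfrac12B\lambda(b-a)\le\alpha+2(b-a)\sqrt{\alpha B}.$$
If $B=0$, the distances are affine and the final bound holds directly. Summing over the $K_j^*+1$ steps of an optimal schedule proves (11).

The limits follow by summing (11) over $j<J$. If $V\equiv0$ on the horizon, then $K=O(\alpha^{-1/2})$ by (11), but all distances are constant and $K^*=0$. In this degenerate case, the claim $J+K\sim J+K^*$ requires the convention in Remark 1 below. ∎

**Remark 1.** We complete the rule (9) by inserting no instant in an interval on which all of $d_2,\dots,d_n$ are constant. By (4) and the Cayley–Hamilton theorem, this happens exactly when $V(s_j)=0$ and the entries of $A^my(s_j)$ corresponding to $\ddot d_2,\dots,\ddot d_n$ vanish for $0\le m\le4n$. The convention sets $K_j=K_j^*=0$ on such intervals and preserves (10) and (11). Without it, the asymptotic minimality holds for every trajectory on which some distance varies.

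**Remark 2.** In (9), one may replace $\theta_k$ by the larger of $\theta_k$ and the right side of (6). The intervals $[t_k,t_k+\theta_k)$ in the proof remain disjoint, so all our bounds persist. With this choice, no step is shorter than the one allowed by (6).

**Remark 3.** The fuel-savings bound [1, Theorem 4] uses the step condition only through (1) and $|v_i(t)-v_i(t_k)|\le\alpha/\sqrt2$. Since $\dot a_i$ is an entry of $y$, both hold if (8) is used with $\max\{V,\sqrt2\max_i|a_i|\}$ and $\sqrt2B_j$ in place of $V$ and $B_j$. Our counts concern (1) alone.

## 6. Step Count Analysis for Long Platoons

Theorem 2 expresses the count through the trajectory. We now evaluate it in terms of the model parameters. The ideal relative speeds decay like $j^{-1/2}$ in the communication index $j$, so they just fail to be square summable. We will show that everything contributed by the controller and the losses is square summable, and is therefore negligible in the count.

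### 6.1. Comparison with the ideal platoon

We use three elementary facts. First, if $x_i=\sum_m\Gamma_mz_{i-m}$ with stable transfer functions $\Gamma_m$, then
$$\sum_i\|x_i\|^2\le\Big(\sup_\omega\sum_m|\Gamma_m(\imath\omega)|\Big)^2\sum_i\|z_i\|^2.\tag{12}$$
This follows from Young's inequality at each frequency and Parseval's identity. By causality, it also holds on finite horizons. Second, for $\omega\ne0$,
$$\sum_{m\ge1}|H(\imath\omega)|^m=\frac1{\sqrt{1+h^2\omega^2}-1}=\frac{1+\sqrt{1+h^2\omega^2}}{h^2\omega^2},\qquad \sum_{m\ge1}\omega^2|H(\imath\omega)|^{2m}=\frac1{h^2}.\tag{13}$$
Third, every continuously differentiable $f$ satisfies
$$f(s_j)^2\le C\int_{I_j}(f^2+\dot f^2)\,dt.\tag{14}$$

**Lemma 3.** *Under Assumptions 1 and 2, there are numbers $R_j$, independent of $n$, such that $\sum_jR_j^2\le C(1+\mathcal E)$ and*
$$|V(s_j)-V_n^\circ(s_j)|+TB_j/2\le R_j\qquad\text{for all } n,j.\tag{15}$$

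*Proof.* Let $w_i=a_i-a_i^\circ$. For finite $n$ and $J$, define the finite quantities
$$Y=\int_0^{s_J}\Big(|y|_2^2+\sum_{i=1}^n(w_i^2+\dot w_i^2)\Big)dt,\qquad Z=\sum_{i=1}^n\sum_{m=0}^3\int_0^{s_J}\big(e_i^{(m)}\big)^2dt,$$
with derivatives taken inside each $I_j$.

We first show that $Y\le C(1+Z)$. Since $\ddot e_i=a_{i-1}-a_i-h\dot a_i$, we have $h\dot w_i+w_i=w_{i-1}-\ddot e_i$, with $w_0=0$ and $w_i(0)=0$. The function $e_i$ is twice continuously differentiable, and $e_i(0)=\dot e_i(0)=0$. Thus $e_i=H^2g_i$ with $g_i=e_i+2h\dot e_i+h^2\ddot e_i$, and
$$w_i=-\sum_{m=1}^is^2H^{m+2}g_{i-m+1},\qquad \dot w_i=-\sum_{m=1}^is^3H^{m+2}g_{i-m+1}.$$
By (13), the corresponding gains in (12) are at most
$$\sup_\omega\frac{(1+|\omega|)\big(1+\sqrt{1+h^2\omega^2}\big)}{h^2(1+h^2\omega^2)}<\infty.$$
Hence $w_i$ and $\dot w_i$ contribute at most $CZ$ to $Y$.

Also, $\sum_{i\ge1}\|\dot a_i^\circ\|^2=\|a_0\|^2/h^2$ by (13), and $\dot a_0\in L_2$. The entries $\dot a_i=\dot a_i^\circ+\dot w_i$ therefore contribute at most $C(1+Z)$. The remaining entries of $y$ are $\dot e_i$ and, by (4),
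$$\ddot d_i=\ddot e_i+h\dot a_i,\qquad \dot u_i=\dot a_i+\frac\tau h\big(\dot a_{i-1}-\dot a_i-\dddot e_i\big).$$
This proves $Y\le C(1+Z)$.

Next we bound $Z$. On each $I_j$, the function $e_i^{(4)}$ is an entry of $A^3y$, so $\sum_i(e_i^{(4)})^2\le C|y|_2^2$. For every $\varepsilon>0$, the interpolation inequality [14, Theorem 5.2] gives
$$\sum_{m=0}^3\int_{I_j}\big(f^{(m)}\big)^2dt\le\varepsilon\int_{I_j}\big(f^{(4)}\big)^2dt+C_\varepsilon\int_{I_j}f^2dt,$$
where $C_\varepsilon$ depends only on $\varepsilon$ and $T$. Summing over $i$ and $j$ yields $Z\le C\varepsilon Y+C_\varepsilon\mathcal E$. For small $\varepsilon$, the two estimates give $Y\le C(1+\mathcal E)$, uniformly in $n$ and $J$.

Let $Y_j$ be the integral over $I_j$ of the integrand of $Y$ with $n=\infty$. Then $\sum_jY_j\le C(1+\mathcal E)$. Apply (14) to $\dot d_i-\dot d_i^\circ=\dot e_i+hw_i$, and apply Lemma 1 to $B_j$. This gives (15) with $R_j=C\sqrt{Y_j}$. ∎

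The next result verifies Assumption 2 and controls the trajectory long after the braking has passed through the platoon.

**Proposition 1.** *Suppose Assumptions 1 and 3 hold. Then $\mathcal E\le C$ in case (i), and $\mathbb E[\mathcal E]\le C$ in case (ii). Moreover, there is $c\ge h/T$ such that, almost surely in case (ii),*
$$\sup_n\sum_{j\ge cn}\big(V(s_j)+B_j\big)<\infty.\tag{16}$$

*Proof.* Let $\tilde u_i=u_i-\hat u_i$, so that $\tilde u_0=0$. By (2), $\tau\dddot e_i+\ddot e_i=u_{i-1}-u_i-h\dot u_i$. Together with (3) and the zero initial conditions, this gives
$$e_i=Q^{-1}\tilde u_{i-1},\qquad u_i=H(u_{i-1}-P\tilde u_{i-1}).\tag{17}$$
With $\Gamma_m=sPH^m$, it follows that
$$\dot u_i=sH^iu_0-\sum_{m=1}^{i-1}\Gamma_m\tilde u_{i-m},\qquad \sup_\omega\sum_{m\ge1}|\Gamma_m(\imath\omega)|=\kappa.\tag{18}$$

Wirtinger's inequality states that $\int_b^{b+\Lambda}f^2\le(2\Lambda/\pi)^2\int_b^{b+\Lambda}\dot f^2$ if $f(b)=0$. Let $\Lambda_i(t)$ be the length of the interval between successful transmissions of vehicle $i$ that contains $t$. Applying the inequality on each such interval gives, for $\sigma\ge0$,
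$$\int_0^\infty e^{2\sigma t}\tilde u_i^2\,dt\le\frac4{\pi^2}\int_0^\infty\Lambda_i(t)^2e^{2\sigma\Lambda_i(t)}e^{2\sigma t}\dot u_i^2\,dt.$$
In case (i), $\Lambda_i(t)\le(\ell+1)T$. In case (ii), $\Lambda_i(t)$ is independent of $u_i$, which depends only on the links ahead. Furthermore, $\Lambda_i(t)/T$ is stochastically dominated by $1+\xi+\xi'$, where $\xi,\xi'$ are independent and take the value $m\ge0$ with probability $(1-p)p^m$. The second moment of this sum is $(1+4p+p^2)/(1-p)^2$.

Write $\|f\|_\sigma^2=\mathbb E\int_0^\infty e^{2\sigma t}f^2dt$, omitting the expectation in case (i). In both cases,
$$\|\tilde u_i\|_0\le\delta\|\dot u_i\|_0,\qquad \|\tilde u_i\|_\sigma\le C\|\dot u_i\|_\sigma\quad\text{for small }\sigma>0.\tag{19}$$

Fix such a $\sigma<\sigma_0$, small enough that all poles of $H$, $Q^{-1}$ and $1/(1+\tau s)$ have real part below $-\sigma$. Proper transfer functions with these poles are bounded for $\|\cdot\|_\sigma$. Induction in (17) then gives a constant $\chi>1$ such that
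$$\|f\|_\sigma\le\chi^i\quad\text{for } f\in\{u_i,\tilde u_i,\dot u_i,a_i,\dot a_i,a_i^\circ,\dot e_i,\dot d_i,\ddot d_i\},\quad i\ge1.\tag{20}$$

In particular, $U=(\sum_{i=1}^n\|\dot u_i\|_0^2)^{1/2}$ is finite. By (12), (13), (18) and (19), $U\le\|u_0\|/h+\kappa\delta U$. Thus $U\le C$ for all $n$, and (17) gives the bound on $\mathcal E$.

Finally, by (20), the sum over $i$ of $(2\chi)^{-2i}\int e^{2\sigma t}f^2dt$ has finite expectation for each listed signal $f$. Hence, almost surely, there is a finite $C'$ such that
$$\int_0^\infty e^{2\sigma t}\Big(|y|_2^2+\sum_{i=1}^n\dot d_i^2\Big)dt\le C'(2\chi)^{2n}\qquad\text{for all }n.$$
By (14) and Lemma 1, $V(s_j)+B_j\le C\sqrt{C'}\,(2\chi)^ne^{-\sigma s_j}$. This gives (16) for any $c\ge\ln(2\chi)/(\sigma T)$. ∎

### 6.2. The minimal number of simulation instants

Define
$$M=\frac{hT\Delta^2}{2\pi\alpha^2},\qquad N=\min\Big\{J,\frac{hn}T\Big\},\qquad F(M,N)=\sum_{k\ge1}\min\Big\{N,\frac M{k^2}\Big\}.$$
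We can now state the main result.

**Theorem 3.** *Fix a trajectory of the infinite string that satisfies Assumptions 1 and 2.*

*(a) For all $\alpha>0$, $n\ge2$ and $J\le\infty$, we have $K\le C(1+\mathcal E)/\alpha^2$.*

*(b) If $\alpha\to0$ and $N\to\infty$ with $J/n$ bounded, then*
$$K\sim K^*\sim F(M,N).$$
*Under Assumption 3, the restriction on $J/n$ can be dropped and $J=\infty$ is allowed (almost surely in case (ii)).*

*(c) As $\alpha\to0$,*
$$\sup_{n,J}K\ \sim\ \sup_{n,J}K^*\ \sim\ \frac{\pi hT\Delta^2}{12\,\alpha^2}.$$

*Proof.* By (10) and (15),
$$\frac{T(V_n^\circ(s_j)-R_j)}\alpha-1\le K_j^*\le K_j\le\Big\lfloor\frac{T(V_n^\circ(s_j)+R_j)}\alpha\Big\rfloor.\tag{21}$$
Since $\lfloor a+b\rfloor\le\lfloor2a\rfloor+\lfloor2b\rfloor$ for $a,b\ge0$, we also have
$$K_j\le\lfloor2TV_n^\circ(s_j)/\alpha\rfloor+\lfloor2TR_j/\alpha\rfloor.\tag{22}$$

*Step 1: properties of $F$.* The integer $\lfloor\sqrt{M/x}\rfloor$ counts the $k\ge1$ with $x\le M/k^2$. Thus $F(M,N)=\int_0^N\lfloor\sqrt{M/x}\rfloor\,dx$. The integrand is nonincreasing, so for $b>0$ and $1\le N\le\infty$,
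$$F(b^2M,N)-2b\sqrt M\le\sum_{1\le j<N}\big\lfloor b\sqrt{M/j}\big\rfloor\le F(b^2M,N).\tag{23}$$
Termwise comparison shows that $F(b^2M,N)$ lies between $F(M,N)$ and $b^2F(M,N)$.

If $N\ge M$, then $F=\pi^2M/6$. If $N<M$, then $F\ge N\lfloor\sqrt{M/N}\rfloor\ge\sqrt{MN}/2$. In both cases,
$$F(M,N)\ge\tfrac12\min\{M,\sqrt{MN}\}.\tag{24}$$
In particular, $1/\alpha=o(F)$ when $\alpha\to0$ and $N\to\infty$.

Part (a) now follows by summing (22). For the first term use Lemma 2(b) and (23) with $N=\infty$. For the second use $\lfloor x\rfloor\le x^2$ and Lemma 3.

*Step 2: square-summable terms are negligible.* Fix a sequence $\rho_j\ge0$ with $\sum_j\rho_j^2<\infty$. Since $\alpha^2\lfloor\rho_j/\alpha\rfloor\le\min\{\rho_j^2,\alpha\rho_j\}$, dominated convergence gives
$$\sum_{j\ge0}\lfloor\rho_j/\alpha\rfloor=o(M).\tag{25}$$
For fixed $b$, the Cauchy–Schwarz inequality applied to a tail of the sequence gives $\sum_{j\le bN}\rho_j=o(\sqrt N)$. Combining this with (24) and (25), we obtain
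$$\sum_{j\le bN}\lfloor\rho_j/\alpha\rfloor=o(F)\qquad\text{as }\alpha\to0,\ N\to\infty.\tag{26}$$

*Step 3: the indices $j<N$.* Fix $\varepsilon\in(0,1/3)$, and choose $j_0\ge1$ so that Lemma 2(a) applies for $t\ge s_{j_0}$. Call $j$ *regular* if $j\ge j_0$ and $R_j\le\varepsilon G(s_j)$. Since $TG(s_j)/\alpha=\sqrt{M/j}$, it follows from (21) that for regular $j$,
$$K_j\le\big\lfloor(1+2\varepsilon)\sqrt{M/j}\big\rfloor,\qquad K_j^*\ge\big\lfloor(1-3\varepsilon)\sqrt{M/j}\big\rfloor\ \text{ if } j<N.\tag{27}$$
For the second inequality, note that the integer $K_j^*+1$ is strictly larger than $(1-3\varepsilon)\sqrt{M/j}$.

Set $\rho_j=0$ for regular $j$. Otherwise set $\rho_j=T(V_\infty^\circ(s_j)+G(s_j)+R_j)$, omitting $G$ when $j=0$. For nonregular $j\ge j_0$, we have $\rho_j\le T(1+3/\varepsilon)R_j$. Thus $(\rho_j)$ is square summable and does not depend on $n$, $J$ or $\alpha$.

For nonregular $j$, the number $\lfloor\rho_j/\alpha\rfloor$ bounds $K_j$, and it also bounds $\lfloor\sqrt{M/j}\rfloor$ when $j\ge1$. Hence (23), (26) and (27) give
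$$(1-3\varepsilon)^2F-o(F)\le\sum_{j<N}K_j^*\le\sum_{j<N}K_j\le(1+2\varepsilon)^2F+o(F).$$

*Step 4: the indices $N\le j<J$.* Such indices exist only if $N=hn/T$. By Lemma 2(b), the first terms in (22) add up to at most $C/\alpha=o(F)$. If $J/n$ is bounded, the second terms add up to $o(F)$ by (26).

Under Assumption 3, we use this argument for $j<cn$. By (10) and (16), the indices $j\ge cn$ contribute $O(1/\alpha)=o(F)$. Letting $\varepsilon\to0$ proves (b).

*Step 5: proof of (c).* The upper bound in (27) holds for all regular $j$ and all $n$. By (23) and (25),
$$\sup_{n,J}K\le(1+2\varepsilon)^2\frac{\pi^2M}6+o(M).$$
Conversely, take $J=\lceil M\rceil$ and $n=\lceil JT/h\rceil$. Then $N\ge M$, and (b) gives $K^*\sim\pi^2M/6$. Since $\pi^2M/6=\pi hT\Delta^2/(12\alpha^2)$, this proves (c). ∎

The integral formula for $F$ gives $2\sqrt{MN}-N\le F\le2\sqrt{MN}$, so $F\sim2\sqrt{MN}$ when $N/M\to0$. Together with $F=\pi^2M/6$ for $N\ge M$, this yields the two formulas in the Introduction.

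For comparison, take a collision-free run with $t_{\rm end}$ of order $n$, which is the time the braking needs to reach the last vehicle. By (7), the conditions of [1] need a number of steps at least of order $n^{5/2}/\alpha$. Under Assumptions 1 and 2, the rule (9) needs the $O(n)$ communication steps and a further number of order $\min\{\sqrt n/\alpha,\alpha^{-2}\}$.

**Remark 4.** Some stability hypothesis is needed for the $\sqrt n$ behavior. Consider the PF topology under Assumption 1, with $k_{\rm d}>\tau k_{\rm p}>0$ and $h^2k_{\rm p}<2$, and let every packet after $s_0$ be lost. By (17), $\dot d_n=(H(1-P))^{n-2}\dot d_2$. Moreover, $\int_0^\infty\dot d_2\,dt=-h\Delta$ and
$$|H(1-P)|^2(\imath\omega)=1+(2/k_{\rm p}-h^2)\omega^2+O(\omega^4).$$
Evaluating Fourier transforms at a small fixed $\omega$ shows that $\int_0^\infty|\dot d_n|\,dt$ grows exponentially in $n$. By Theorem 2, so does $\liminf_{\alpha\to0}\alpha K^*$ for $J=\infty$.

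### 6.3. A simulation whose size is independent of the platoon length and horizon

An admissible schedule still updates every vehicle at every communication instant. With bounded loss bursts, this cost can also be removed. The following lemma is proved in the Appendix.

**Lemma 4.** *Under Assumptions 1 and 3(i), $\|\dot u_i\|\le Ci^{-3/4}$ for all $i\ge1$.*

We also use the elementary bounds
$$|H(\imath\omega)|\le e^{-h^2\omega^2/4}\ \ (|\omega|\le1/h),\qquad |H(\imath\omega)|\le2^{-1/2}\ \ (|\omega|\ge1/h),\qquad |\omega H(\imath\omega)|\le1/h.\tag{28}$$

**Theorem 4.** *Under Assumptions 1 and 3(i), there is a constant $C_0$, common to all loss patterns with at most $\ell$ consecutive losses, such that*
$$|d_i(t)-d_i^\circ(t)|\le\frac{C_0}{\sqrt{i+t/T}},\qquad i\ge2,\quad t\ge0.\tag{29}$$
*Consequently, for $\alpha\le1$, any $n$ and any finite horizon, all distances and their minimum can be approximated within $\alpha$ from (5) and a simulation of $O(\alpha^{-2})$ vehicles with $O(\alpha^{-2})$ steps, communication instants included.*

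*Proof.* Let $\zeta_i=d_i-d_i^\circ=e_i+h(v_i-v_i^\circ)$. From $h\dot v_i+v_i=v_{i-1}-\dot e_i$ and (17),
$$\zeta_i=Q^{-1}\tilde u_{i-1}-h\sum_{m=1}^{i-1}sH^mQ^{-1}\tilde u_{i-m}.$$
By (28) and Parseval's identity, the impulse response of $sH^mQ^{-1}$ has $L_2$ norm at most $Cm^{-3/4}$. The Cauchy–Schwarz inequality, (19) and Lemma 4 give
$$\sup_t|\zeta_i(t)|\le C\sum_{m=1}^{i-1}m^{-3/4}(i-m)^{-3/4}\le Ci^{-1/2}.$$

Since $\zeta_i$ is a finite sum of convolutions of $L_2$ functions, it tends to zero as $t\to\infty$. By (20),
$$|\zeta_i(t)|\le\int_t^\infty|\dot d_i-ha_i^\circ|\,ds\le C\chi^ie^{-\sigma t}.$$
We use the first bound for $t\le2i\ln\chi/\sigma$. For larger $t$, the second bound is at most $Ce^{-\sigma t/2}$. Together they give (29).

Now let $m=\max\{2,\lceil C_0^2/\alpha^2\rceil\}$. Simulate the first $\min\{n,m\}$ vehicles over the first $\min\{J,m\}$ communication intervals with the rule (9). By Theorem 3(a) and Proposition 1, this takes $O(\alpha^{-2})$ steps. The simulated pairs $(i,t)$ are covered by (1), and all other pairs satisfy $|d_i(t)-d_i^\circ(t)|\le\alpha$ by (29).

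Finally, $d_i^\circ(t)$ is nonincreasing in $t$ and nondecreasing in $i$, because $v_{i-1}^\circ-v_i^\circ=ha_i^\circ\le0$. Its minimum over the pairs that were not simulated is therefore attained at $t_{\rm end}$ and at the smallest index not simulated up to that time. One evaluation of $d_i^\circ$ gives this minimum. ∎

We have not computed $C_0$, so Theorem 4 is a statement about complexity. In contrast, the rule (9) contains no unspecified constants.

## 7. Numerical Examples

The values in this section are evaluations of the formulas above. They are not results of simulation runs.

### 7.1. Step lengths

Consider the example of [1], with $n=10$, $\tau=1.5$, $h=0.6$, $T=0.1$, $\alpha=1$, $p_i(0)=200-23i$, equal initial velocities and zero initial accelerations. Take $k_{\rm p}=0.2$, $k_{\rm d}=1$ and $u_i(0)=0$. Here $e_i(0)=-4.7$, so Assumption 1 fails, but Theorems 1 and 2 apply.

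Since $|\tilde x(0)|_2>312$, condition (6) limits the first step to less than $2.3$ ms. In (8), we have $\mu=2$, $V(0)=0$ and $B_0<1.92$, so $\theta_0>1$ s. A single step thus covers the whole communication interval of $100$ ms. By (10), the same is true of every interval with $V(s_j)\le9$ and $B_j\le10$.

### 7.2. The small-gain condition

With $x=\omega^2$, the inequality $(1+\sqrt{1+h^2x})^2\le4+2h^2x$ gives
$$h^4\kappa^2\le\sup_{x>0}\frac{x(1+\tau^2x)(4+2h^2x)}{(k_{\rm p}-x)^2+x(k_{\rm d}-\tau x)^2}.$$

For $(\tau,h,k_{\rm p},k_{\rm d})=(0.1,0.6,0.2,0.7)$, the supremum is at most $9.1$. Indeed, $9.1$ times the denominator minus the numerator equals $(0.364-3.181x+7.066x^2)+0.0838x^3$, and the quadratic has negative discriminant. Hence $\kappa<8.4$. With $T=0.04$, Assumption 3 holds for $\ell\le3$ and for $p\le0.55$.

For $(\tau,h,k_{\rm p},k_{\rm d})=(1.5,0.6,0.1,1)$, the same calculation with $26$ in place of $9.1$ gives $0.26+x(16.8-61.72x+56.88x^2)>0$. Hence $\kappa<14.2$, and with $T=0.1$, Assumption 3 holds for $p\le0.03$. For $\Delta=30$, the expression in Theorem 3(c) is about $14.1/\alpha^2$. We do not claim that Assumption 2 holds at the much higher loss rates simulated in [1].

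## 8. Conclusion

We gave a closed-form step condition that keeps the distance guarantee of Chen and Cetinkaya and uses an asymptotically minimal number of steps as $\alpha\to0$. For CTG platoons that brake from steady cruising and have finite total spacing-error energy, we found the minimal number of additional instants, including its leading constant. For the PF topology with bounded loss bursts and the small-gain condition, the size of the entire simulation can be bounded independently of the platoon length and horizon.

Our lower bounds concern the piecewise constant guarantee (1). Sharp counts for higher-order interpolation, and for platoons with infinite spacing-error energy, remain open.

## Appendix

*Proof of Lemma 4.* We have $|P(\imath\omega)|\le C\min\{\omega^2,1\}$. The Fourier transform of $u_0$ is bounded and square integrable. Hence (28) gives
$$\sup_\omega|\Gamma_m(\imath\omega)|\le Cm^{-3/2},\qquad \|sH^iu_0\|\le Ci^{-3/4}.$$

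Let $q=\delta\kappa<1$. For an integer $m_0\ge1$ to be chosen below, define $\beta\in(0,1)$ by $\beta^{-m_0}q=(1+q)/2$, and set
$$X_i=\Big(\sum_{k=1}^i\beta^{2(i-k)}\|\dot u_k\|^2\Big)^{1/2}.$$
These numbers are finite by (20). Insert (18) into $X_i$, and split the result into three parts.

- The terms $sH^ku_0$ contribute at most $C_\beta i^{-3/4}$, where $C_\beta$ depends on $\beta$.
- For the terms with $m\le m_0$, apply (12) to the transfer functions $\beta^{-m}\Gamma_m$ and the signals $\beta^{i-k}\tilde u_k$, $1\le k\le i$. By (19), these terms contribute at most $\beta^{-m_0}\kappa\delta X_i=\frac{1+q}2X_i$.
- By the triangle inequality and (19), the terms with $m>m_0$ contribute at most $C\sum_{m_0<m<i}m^{-3/2}X_{i-m}$.

Moving the second part to the left side gives
$$X_i\le C_1i^{-3/4}+C_2\sum_{m_0<m<i}m^{-3/2}X_{i-m},\tag{30}$$
where $C_1$ depends on $m_0$ but $C_2$ does not. For $i>m_0$, splitting the sum at $m=i/2$ yields
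$$\sum_{m_0<m<i}m^{-3/2}(i-m)^{-3/4}\le2m_0^{-1/2}\Big(\frac i2\Big)^{-3/4}+4i^{1/4}\Big(\frac i2\Big)^{-3/2}\le15\,m_0^{-1/2}i^{-3/4}.$$
For $i\le m_0$, the sum is empty. Choose $m_0$ so that $15C_2m_0^{-1/2}\le1/2$. Induction in (30) gives $X_i\le2C_1i^{-3/4}$ for all $i$. Since $\|\dot u_i\|\le X_i$, the lemma follows. ∎
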